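# The Price of Learning the Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under fast-rate conditions with a known parameter $\eta$, the excess risk of the generalized Bayesian posterior satisfies an exponential stochastic inequality (ESI). One estimator is then good both in expectation and at every confidence level. We determine how much of this survives when $\eta$ is unknown and losses may be unbounded. For $n$ i.i.d. observations under the central and strong Bernstein conditions, the best attainable ESI deteriorates by a factor of order $\sqrt{n/\log n}$, in the worst case over countable classes and priors. The lower bound holds for all estimators, already for the log loss. Under an additional stretched-exponential moment condition of order $\theta\in(0,1)$, the factor is of order $n^{(1-\theta)/(2-\theta)}$. For $\theta=1$ it is at most of order $\log\log n$. In contrast, any single moment bound implied by the ESI can be had for free: under a Bernstein condition alone, and for an arbitrary prior, an estimator that does not know $\eta$ attains it up to a universal constant.

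## 1 Introduction

For random variables $X,Y$ and a number $\eta>0$, the *exponential stochastic inequality* $X\trianglelefteq_\eta Y$ stands for $\mathbf E[e^{\eta(X-Y)}]\le 1$. It implies that $\mathbf E[X]\le \mathbf E[Y]$ and that, for every $\delta$, we have $X\le Y+\eta^{-1}\log(1/\delta)$ with probability at least $1-\delta$. Grünwald, Pérez-Ortiz and Mhammedi (2023; GPM from now on) built a calculus around this relation, with excess-risk bounds as the main application.

To describe that application, let $Z_1,\dots,Z_n$ be i.i.d. with distribution $P$. Let $\ell_f(z)$ be the loss of a predictor $f\in\mathcal F$, let $f^*$ minimize the risk, and write
$$L_f=\ell_f-\ell_{f^*},\qquad \mathcal E(f)=\mathbf E[L_f],\qquad \mathcal E(\Pi)=\mathbf E_{f\sim\Pi}[\mathcal E(f)].$$
Given a prior $\Pi_0$, put $K=\log(1/\Pi_0(\{f^*\}))$. Suppose that the central and strong Bernstein conditions hold with parameter $\eta$. Then the generalized Bayesian posterior $\hat\Pi$, with a learning rate proportional to $\eta$, satisfies
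$$\mathcal E(\hat\Pi)\ \trianglelefteq_{n\eta/\alpha}\ \alpha\,\frac{K+1}{n\eta}\tag{1}$$
with a universal constant $\alpha$ (Zhang, 2006; Grünwald and Mehta, 2020; see Proposition 3).

The catch is that $\eta$ is a property of the unknown $P$. The attempt to learn it from the data goes back to Grünwald (1999). It led to the safe-Bayesian algorithm (Grünwald, 2012; Grünwald and van Ommen, 2017) and motivates the ESIs with random $\eta$ in Section 5 of GPM.

For losses with a known bounded range, adaptation costs at most logarithmic factors (Audibert, 2004; Catoni, 2007; Grünwald, 2012; Koolen, Grünwald and van Erven, 2016). For unbounded losses, the ESIs of Grünwald and Mehta and of GPM take the learning rate as given. Their message is that only one tail of the excess loss has to be exponential, while two moments suffice for the other. We show that this is no longer true once $\eta$ has to be learned.

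### 1.1 Overview

**The exact price.** Section 2 defines classes $\mathcal C_\theta(\eta)$ of distributions for $0\le\theta\le1$. All of them impose the central condition, which makes the left tail of $L_f$ exponential. The parameter $\theta$ governs the right tail: $\theta=0$ is the strong Bernstein condition, and $\theta=1$ makes this tail exponential as well.

Let $\alpha_n(\theta)$ be the best constant with which (1) can be guaranteed without knowledge of $\eta$, in the worst case over countable classes, losses and priors. Our main result, Theorem 10, is that
$$\alpha_n(0)\asymp\sqrt{\frac n{\log n}},\qquad \alpha_n(\theta)\asymp n^{\frac{1-\theta}{2-\theta}}\quad(0<\theta<1),\qquad \alpha_n(1)=O(\log\log n).$$

**Where the price comes from.** The lower bounds arise in density estimation with a finite model, which depends on $n$ (Theorem 6). Either the model is well specified, or the data come from one particular distribution outside it. In the class $\mathcal C_0$, an estimator that is optimal in expectation in the second case, up to a constant factor, has constant excess risk in the first case with a probability that is only *polynomially* small. This applies to every way of choosing a learning rate from the data.

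**One moment is free.** Up to constants, (1) says that the $L^p$ norm of the excess risk is at most $(K+p)/(n\eta)$ for all $p\ge1$. Theorem 4 gives, for each fixed $p$, an estimator that attains this bound under a Bernstein condition alone. It needs no information about $\eta$, the Bernstein exponent or the scale of the loss, and it pays no iterated logarithm. For the Bernstein class, then, the learning rate can be learned for free in expectation, or at any prescribed confidence level, but not for all of these at once.

**Related ideas.** Our estimator is assembled from median-of-means tournaments (Lugosi and Mendelson, 2020; Lecué and Lerasle, 2020) and hold-out selection, whose adaptivity to margin conditions is well known (Massart, 2007). Selection from a geometric grid normally costs a $\log\log n$ term; see Orabona (2026) on the analogous term in regret bounds. We remove it by a sequence of pairwise matches on fresh samples of increasing size. Online methods can handle an unknown loss range (Mhammedi, Koolen and van Erven, 2019), but their bounds scale with the largest observed loss.

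The closest precedent for our lower bound is due to Devroye, Lerasle, Lugosi and Oliveira (2016). They showed that, with unknown finite variance, no mean estimator is sub-Gaussian at widely separated confidence levels. Carmon and Hinder (2024) study a price of adaptivity in convex optimization and also find that it differs between expectation and high probability. In our setting the central condition already protects empirical means, and with a uniform prior there is no price at all. The obstruction comes from the interaction between unequal prior weights and the unknown scale.

Sections 3 and 4 contain the positive and negative results, and Section 5 combines them. Longer proofs are in the appendices.

## 2 Fast-rate conditions

We first fix notation and state the conditions. We then recall what is possible when $\eta$ is known.

### 2.1 Preliminaries

The loss is real-valued and jointly measurable in $(f,z)$. We only consider distributions $P$ for which there is an $f^*\in\mathcal F$ with $0\le\mathcal E(f)<\infty$ for all $f$.

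An *estimator* maps the sample, and possibly some independent randomness, to a distribution $\hat\Pi$ on $\mathcal F$. A point estimator $\hat f$ is a special case. An estimator may depend on $n$, $\mathcal F$, the loss and the prior, but not on $P$. Expectations and norms $\|\cdot\|_p$ include its internal randomness. The letter $C$ denotes universal constants, and $C_\theta$ denotes constants that depend only on $\theta$.

**Definition 1.** Let $\eta>0$ and $0\le\theta\le1$. We write $P\in\mathcal C_\theta(\eta)$ if, for all $f\in\mathcal F$,
$$-L_f\trianglelefteq_\eta0\qquad\text{and}\qquad \eta\,\mathbf E\!\left[L_f^2\,e^{(\eta|L_f|)^\theta}\right]\le\mathcal E(f),\tag{2}$$
where $x^0=1$ for all $x\ge0$.

The first requirement is the central condition. For $\theta=0$ the second is the strong Bernstein condition. Our positive result holds under either of two weaker conditions, which also cover intermediate rates.

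**Definition 2.** Let $\eta>0$, $\epsilon\ge0$ and $0<\rho\le1$. The conditions (B) and (W) require that, for all $f\in\mathcal F$,
$$\eta\,\mathbf E[L_f^2]\le\mathcal E(f)+\epsilon,\tag{B}$$
$$\rho\,\mathcal E(f)-L_f\trianglelefteq_\eta\epsilon\quad\text{and}\quad\rho\,\eta\,\mathcal E(f)\le1.\tag{W}$$

The $\beta$-Bernstein condition $\mathbf E[L_f^2]\le B\,\mathcal E(f)^\beta$ implies (B) for every $\epsilon>0$, with $\eta=\epsilon^{1-\beta}/B$. Since $\mathcal E(f)^2\le\mathbf E[L_f^2]$, condition (B) implies
$$\mathcal E(f)\le1/\eta+\epsilon.\tag{3}$$

The ESI in (W) is the one that GPM (Section 3.2) derive for ESI families satisfying the witness condition. That condition also bounds $\mathcal E(f)$ uniformly, so the second requirement in (W) holds after decreasing $\rho$. Condition (W) does not require a finite second moment.

### 2.2 Known $\eta$

The following is an instance of the bounds of Zhang (2006) and Grünwald and Mehta (2020).

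**Proposition 3.** *Let $\mathcal F$ be countable, $P\in\mathcal C_\theta(\eta)$ and $\lambda=\eta/3$. The posterior $\hat\Pi(f)\propto\Pi_0(f)\exp(-\lambda\sum_i\ell_f(Z_i))$ satisfies (1) with $\alpha=6$.*

**Proof.** Let $\varphi(x)=e^{-x}-1+x\ge0$. We have $\varphi(x/3)\le\varphi(x)/9$ for $x\le0$ and $\varphi(x/3)\le x^2/18$ for $x\ge0$. By (2), both $\mathbf E[\varphi(\eta L_f)]$ and $\mathbf E[(\eta L_f)^2]$ are at most $\eta\mathcal E(f)$. Hence $\mathbf E[\varphi(\lambda L_f)]\le\lambda\mathcal E(f)/2$, and so $\mathbf E[e^{-\lambda L_f}]\le e^{-\lambda\mathcal E(f)/2}$.

Since $\hat\Pi(f)\le e^K\Pi_0(f)\exp(-\lambda\sum_iL_f(Z_i))$, Jensen's inequality gives
$$\mathbf E\big[e^{n\lambda\mathcal E(\hat\Pi)/2}\big]\le e^K\sum_f\Pi_0(f)\,e^{n\lambda\mathcal E(f)/2}\big(\mathbf E[e^{-\lambda L_f}]\big)^n\le e^K.\qquad\blacksquare$$

If $\mathcal F$ is finite and $\Pi_0$ is uniform, the same bound on $\hat\Pi(f)$ holds for the point mass at an empirical risk minimizer. In that case (1) holds without knowledge of $\eta$.

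## 3 One moment at a time

In this section the prior is arbitrary. The role of $K/(n\eta)$ is played by the *index of resolvability* (cf. Barron and Cover, 1991),
$$\mathrm{Res}(\eta)=\inf_\Pi\left\{\mathcal E(\Pi)+\frac{\mathrm{KL}(\Pi\|\Pi_0)}{n\eta}\right\}=-\frac1{n\eta}\log\mathbf E_{f\sim\Pi_0}\big[e^{-n\eta\mathcal E(f)}\big]\le\frac K{n\eta}.$$

**Theorem 4.** *For all integers $n,p\ge1$, every loss and every prior, there is an estimator $\hat f$ with the following properties, simultaneously for all $P$, $\eta>0$ and $\epsilon\ge0$.*

1. *If (B) holds, then*
$$\|\mathcal E(\hat f)\|_p\le C\left(\mathrm{Res}(\eta)+\epsilon+\frac p{n\eta}\right).\tag{4}$$
2. *If (W) holds and $\log_2n\le e^{2p}$, then (4) holds with $C/\rho^4$ in place of $C$.*

Taking $p=1$ gives a bound in expectation. Taking $p=\lceil\log(1/\delta)\rceil$ gives a bound with probability $1-\delta$, by Markov's inequality. Under the $\beta$-Bernstein condition, optimizing over $\epsilon$ yields the rate $(B(K+p)/n)^{1/(2-\beta)}$, although the estimator knows neither $\beta$ nor $B$.

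### 3.1 Matches and tournaments

A *$(k,s)$-match* between two predictors, with $k$ odd, uses $k$ disjoint blocks of $s$ observations each. A block is won by the predictor with the smaller total loss on it, with ties broken by a fixed order. The predictor that wins most blocks *beats* the other.

In a *$(k,s)$-tournament*, all pairs from a finite list play a match on the same blocks. The winner is the first entry with the largest number of victories. Neither procedure is affected by rescaling the loss.

### 3.2 The estimator

The input is a list $f_1,f_2,\dots$ of predictors, in which repetitions are allowed. For Theorem 4, the list consists of i.i.d. draws from $\Pi_0$. For $j\ge1$, put
$$N_j=\lfloor e^{2^jp}\rfloor,\qquad k_j=2^{j+1}p+1,\qquad s_j=\left\lfloor\frac n{2^{j+3}p}\right\rfloor.$$
Let $J$ be the number of $j\ge1$ with $s_j\ge1$. If $J=0$, output $f_1$. Otherwise proceed as follows.

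1. **Candidates.** For each $j\le J$, let $\hat f_j$ be the winner of a $(k_j,s_j)$-tournament among $f_1,\dots,f_{N_j}$. All these tournaments use the first half of the sample.
2. **Selection if $J\le N_1$.** Output the winner of a $(k_1,s_1)$-tournament among $\hat f_1,\dots,\hat f_J$ on the second half.
3. **Selection if $J>N_1$.** Put $h_J=\hat f_J$. For $j=J-1,\dots,1$, let $h_j$ be the winner of a $(2p+1,s_j)$-match between $\hat f_j$ and $h_{j+1}$, played on previously unused observations from the second half. Output $h_1$.

There are enough observations, because $k_js_j\le n/2$ and $(2p+1)\sum_js_j\le3n/8$.

Step 3 is what avoids a union bound over the candidates. However many complex candidates there are, a simple candidate meets only one challenger, on a large fresh sample. A complex candidate has to survive many matches, but its larger complexity term pays for the errors in all of them.

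**Proposition 5.** *Fix the list and an index $\tau$. Under (B), the output satisfies*
$$\|\mathcal E(\hat f)\|_p\le C\left(\mathcal E(f_\tau)+\epsilon+\frac{\log\tau+p}{n\eta}\right).$$
*Under (W), if $\log_2n\le e^{2p}$, the same holds with $C/\rho^4$ in place of $C$.*

The proof is in Appendix A.

**Proof of Theorem 4.** Let $\Lambda=n\eta\,\mathrm{Res}(\eta)$, and let $\pi$ be the prior mass of the set $\{f:n\eta\mathcal E(f)\le\Lambda+1\}$. Then $e^{-\Lambda}\le\pi+e^{-\Lambda-1}$, so $\pi\ge e^{-\Lambda-1}$.

Let $\tau$ be the index of the first draw that falls in this set. We have $\mathbf E[\tau]=1/\pi$, which gives $\log\tau\trianglelefteq_1\Lambda+1$. Consequently $\|\log\tau\|_p\le\Lambda+1+p$. Apply Proposition 5 conditionally on the list, and then take the $L^p$ norm over the list. $\blacksquare$

## 4 Why the moments cannot be had together

The estimator of Section 3 depends on $p$. We now show that this cannot be avoided, even in density estimation, where the loss of a probability mass function $Q$ is $-\log Q(z)$.

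**Theorem 6.** *Let $0\le\theta\le1$, let $m\ge1$ be an integer, and let $b\ge4$ satisfy $mb\le n$. There are a finite model $\{Q_0,\dots,Q_M\}$, a prior on it and a distribution $P_0$ such that, under the log loss:*

1. *$P_0\in\mathcal C_\theta(1/(12b))$, with $f^*=Q_0$ and $K=\log2$.*
2. *For each $j\ge1$, we have $Q_j\in\mathcal C_\theta(1/60)$, with $f^*=Q_j$ and $K\le10m$.*
3. *Every estimator satisfies at least one of the following:*
$$\mathbf E_{P_0^n}\big[\mathcal E(\hat\Pi)\big]\ge\frac{mb}{16n},\tag{5}$$
$$Q_j^n\left(\mathcal E(\hat\Pi)\ge\frac{mb}{16n}\right)\ge e^{-22m(\log b+b^\theta)}\quad\text{for some }j\ge1.\tag{6}$$

*In each case the excess risk refers to the distribution that generates the data.*

The proof is in Appendix B. The idea is that each complex predictor $Q_j$ is slightly better than $Q_0$ on ordinary outcomes, but may suffer a loss of size $b$ on rare ones. Under $P_0$ about $m$ rare outcomes occur. They make every complex predictor worse than $Q_0$ in risk, although some escape all the large losses by chance.

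The estimator must therefore distrust the complex predictors once it has seen about $m$ rare outcomes. Under $Q_j$ these outcomes are much less likely, and such distrust costs an excess risk of order $mb/n$. An ESI permits this cost only with probability $e^{-\Omega(mb)}$. When $\theta<1$ and $b$ is large, the misleading samples are far more probable than that.

**Corollary 7 (Polynomial tails).** *Let $\alpha\ge1$ and $n\ge1540\alpha$. There are a finite model and a prior with the following property under the log loss. Suppose that an estimator satisfies $\mathbf E[\mathcal E(\hat\Pi)]\le\alpha(K+1)/(n\eta)$ for all $\eta>0$ and $P\in\mathcal C_0(\eta)$. Then there is a well-specified $P\in\mathcal C_0(1/60)$ with $K\le C\alpha$ and*
$$P^n\big(\mathcal E(\hat\Pi)\ge1/16\big)\ge n^{-C\alpha}.$$

**Proof.** Take $\theta=0$, $m=\lfloor384\alpha\rfloor+1\le385\alpha$ and $b=n/m\ge4$. Under $P_0$, with $\eta=1/(12b)$, alternative (5) would give $n\eta\,\mathbf E[\mathcal E(\hat\Pi)]\ge m/192>2\alpha$. This contradicts the assumption, so (6) holds. $\blacksquare$

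With $\eta$ known, Proposition 3 bounds the same probability by $e^{K+1-n/5760}$. The polynomial order in Corollary 7 is correct. Indeed, Theorem 4 with $p=\lceil\alpha\rceil$ loses a factor $C\alpha$ in expectation and bounds this probability by $(C\alpha/n)^{p}$.

**Example 8 (Unknown Bernstein exponent).** The difficulty persists if all constants are known and only the Bernstein exponent is in doubt. Take $n\ge256$, $\theta=0$, $m=\lfloor\sqrt n\rfloor$ and $b=\sqrt{n/m}$.

Under $P_0$, the construction has $L_f\ge-1$ and $\mathbf E[L_f^2]\le2$. Thus $\mathbf E[e^{-\lambda L_f}]\le e^{-\lambda\mathcal E(f)+2\lambda^2}$ for $\lambda\le1$. As in Proposition 3, the learning rate $\lambda=n^{-1/2}$ gives expected excess risk $O(n^{-1/2})$.

Under $Q_j$, a constant learning rate gives excess risk $O(n^{-1/2}\log n)$, outside an event whose probability is smaller than the bound in (6). Every estimator, however, has excess risk of order at least $n^{-1/4}$ in one of these two senses.

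## 5 What does an ESI with unknown $\eta$ cost?

We can now determine the price announced in the introduction.

**Definition 9.** The price $\alpha_n(\theta)$ is the infimum of all $\alpha\ge1$ with the following property. For every countable $\mathcal F$, every loss and every prior, there is an estimator that satisfies (1) for all $\eta>0$ and all $P\in\mathcal C_\theta(\eta)$.

The estimator is allowed to know $\theta$. If it also knew $\eta$, the price would be at most $6$.

**Theorem 10.** *For $n\ge3$,*
$$\alpha_n(0)\asymp\sqrt{\frac n{\log n}},\qquad\alpha_n(\theta)\asymp n^{\frac{1-\theta}{2-\theta}}\quad(0<\theta<1),\qquad\alpha_n(1)\le C\log\log n,$$
*where the implied constants depend only on $\theta$. The lower bounds hold already for finite models under the log loss.*

**Proof of the lower bounds.** Statement (1) is equivalent to
$$\mathbf E\big[e^{X/\alpha}\big]\le e^{K+1},\qquad\text{where }X=n\eta\,\mathcal E(\hat\Pi).\tag{7}$$
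Suppose that $\alpha$ is attainable. We may assume $\alpha\le n/1540$. Apply Theorem 6 with $m=\lfloor384\alpha\rfloor+1$ and $b=n/m$. The ESI implies the bound in expectation, so (5) is excluded as in Corollary 7. Hence (6) holds for some $Q_j$.

Under this distribution, take $\eta=1/60$. The event in (6) is then $\{X\ge n/960\}$. By (7) and Markov's inequality, its probability is at most $\exp(11m-n/(960\alpha))$. Therefore
$$\frac n{960\alpha}\le33m(\log b+b^\theta).$$
For $\theta=0$ this gives $n\le C\alpha^2\log n$. For $0<\theta<1$, use $\log b\le b^\theta/\theta$ to obtain $n^{1-\theta}\le C_\theta\alpha^{2-\theta}$. $\blacksquare$

The upper bounds are attained by the estimator of Section 3, with $p$ of the same order as the bound. They are proved in Appendix C.

## 6 Discussion

When the learning rate is known, stating a bound in expectation and at all confidence levels together costs nothing. Theorems 4 and 10 show that this changes when it is unknown. Under the central and strong Bernstein conditions, each guarantee remains attainable up to a constant, while their conjunction costs a factor of order $\sqrt{n/\log n}$. In particular, no version of the safe-Bayesian algorithm can satisfy (1) with a constant $\alpha$ under these conditions alone. Some further input is needed, such as the intended confidence level or information about the right tail.

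Several questions remain open. We have not determined whether $\alpha_n(1)$ is bounded, or whether the restriction $\log_2n\le e^{2p}$ is needed under (W). Our lower bounds concern uniform finite-sample guarantees and say nothing about a fixed problem as $n\to\infty$. Finally, our estimator is not a generalized posterior, and it may examine exponentially many predictors. It would be useful to know whether a generalized posterior with a data-driven learning rate can attain (4) for $p=1$ under the central and Bernstein conditions.

## Appendix A. Proofs for Section 3

We use two elementary facts. First, suppose that $g$ wins each block against $f$ with probability at most $\pi$. A union bound over the possible majorities of the $k$ blocks gives
$$\Pr(g\text{ beats }f)\le(4\pi)^{k/2}.\tag{8}$$
This also holds, trivially, when $\pi>1$.

Second, for every other entry $f$, the winner of a tournament either beats $f$ or beats an entry that beats $f$ (Landau, 1953). Otherwise $f$ would beat the winner and everything that the winner beats, and so would have more victories.

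Let $\bar L_f$ be the average of $L_f$ over a block of size $s$. If $g$ wins the block against $f$, then $\bar L_g\le\bar L_f$. Put
$$\sigma=\epsilon+\frac1{\eta s},\qquad U(f)=\mathcal E(f)+\sigma,\qquad a(f)=\sqrt{\mathcal E(f)+\epsilon}.$$

**Lemma 11.** *Let $f,g\in\mathcal F$.*

1. *Under (B), if $a(g)>a(f)$, then $\Pr(\bar L_g\le\bar L_f)\le\dfrac1{\eta s\,(a(g)-a(f))^2}$.*
2. *We have $\Pr(\bar L_g\le\bar L_f)\le\kappa\,U(f)/U(g)$, with $\kappa=9$ under (B) and $\kappa=3/\rho$ under (W).*

**Proof.** Under (B), the difference $L_g-L_f$ has mean $a(g)^2-a(f)^2$ and second moment at most $(a(g)+a(f))^2/\eta$. Part 1 is Chebyshev's inequality.

For Part 2 under (B), we may assume $U(g)>9U(f)$. Both $a(f)$ and $(\eta s)^{-1/2}$ are at most $\sqrt{U(f)}$. Hence
$$a(g)-a(f)\ge\sqrt{U(g)}-2\sqrt{U(f)}\ge\sqrt{U(g)}/3.$$
Part 1 now bounds the probability by $9/(\eta sU(g))\le9U(f)/U(g)$.

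Under (W), independence gives $\rho\mathcal E(h)-\bar L_h\trianglelefteq_{\eta s}\epsilon$ for every $h\in\mathcal F$. Since $x_+\le e^x$, it follows that $\mathbf E[(\rho\mathcal E(h)-\bar L_h)_+]\le\sigma$. In particular $\mathbf E[(\bar L_f)_-]\le\sigma$, and so $\mathbf E[(\bar L_f)_+]\le\mathcal E(f)+\sigma$. On the event $\bar L_g\le\bar L_f$ we have
$$\rho\,U(g)\le\sigma+(\rho\mathcal E(g)-\bar L_g)_++(\bar L_f)_+.$$
The right-hand side is nonnegative and has mean at most $3U(f)$. Markov's inequality completes the proof. $\blacksquare$

**Lemma 12.** *Assume (B) or (W), with $\kappa$ as in Lemma 11. Let $\hat g$ be the winner of a $(k,s)$-tournament among $N$ fixed entries, where $k\ge\max(4p,2\log N)$. Then, for every entry $f$,*
$$\|U(\hat g)\|_p\le16e^4\kappa^2\,U(f).$$

**Proof.** Let $R$ be the maximum of $U(g)/U(h)$ over ordered pairs of entries for which $g=h$ or $g$ beats $h$. By (8) and Lemma 11, each pair contributes at most $(4\kappa)^{k/2}$ to $\mathbf E[R^{k/2}]$. Since $N^2\le e^k$, we obtain
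$$\|R\|_{2p}\le\|R\|_{k/2}\le4e^2\kappa.$$
The two-step property of the winner gives $U(\hat g)\le R^2U(f)$. $\blacksquare$

**Proof of Proposition 5.** Let $j^*$ be the smallest $j\ge1$ with $\log\tau\le2^jp$. Then $\tau\le N_{j^*}$ and $2^{j^*}p\le2(\log\tau+p)$.

If $j^*>J$, then $n<2^{j^*+3}p\le16(\log\tau+p)$. The claim then holds for any output, by (3) under (B) and by $\rho\eta\mathcal E(f)\le1$ under (W).

Assume from now on that $j^*\le J$. For all $j\le J$,
$$\frac1{s_j}\le\frac{2^{j+4}p}n.\tag{9}$$
Lemma 12, applied to the tournament that produces $\hat f_{j^*}$, gives
$$\|\mathcal E(\hat f_{j^*})+\epsilon\|_p\le C\kappa^2\left(\mathcal E(f_\tau)+\epsilon+\frac{\log\tau+p}{n\eta}\right).\tag{10}$$

Suppose first that $J\le N_1$. Since $J\le\log_2n$, this is always the case when $\log_2n\le e^{2p}$. Condition on the first half of the sample and apply Lemma 12 to the final tournament, with the entry $\hat f_{j^*}$. Together with (9) and (10), this proves the claim with constant $C\kappa^4$.

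It remains to treat $J>N_1$ under (B). Put $\xi_J=0$ and, for $j<J$,
$$\xi_j=a(h_j)-\min\{a(\hat f_j),a(h_{j+1})\}.$$
Condition on all observations used before match $j$. The two players are then fixed, and $\xi_j$ takes only the values $0$ and $d=|a(\hat f_j)-a(h_{j+1})|$. Let $k=2p+1$. If $d>0$, Part 1 of Lemma 11 and (8) show that $\xi_j=d$ with probability at most $(4/(\eta s_jd^2))^{k/2}$. Whatever the players are, the conditional mean of $\xi_j^k$ is therefore at most $(4/(\eta s_j))^{k/2}$. Hence
$$\|\xi_j\|_{2p}\le\frac2{\sqrt{\eta s_j}}.$$

We have $a(h_{j^*})\le a(\hat f_{j^*})+\xi_{j^*}$, and $a(h_j)\le a(h_{j+1})+\xi_j$ for $j<j^*$. Summing these inequalities and using (9),
$$\|a(h_1)\|_{2p}\le\|a(\hat f_{j^*})\|_{2p}+8\sum_{j\le j^*}\sqrt{\frac{2^jp}{n\eta}}\le\|a(\hat f_{j^*})\|_{2p}+C\sqrt{\frac{\log\tau+p}{n\eta}}.$$
Squaring and applying (10) finishes the proof. $\blacksquare$

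## Appendix B. Proofs for Section 4

**Proof of Theorem 6.** Set
$$q=\frac mn,\qquad r=\frac q2,\qquad\Delta=\frac{qb}8,\qquad w=b^2e^{b^\theta},\qquad M=2^{8m+5}.$$
The assumptions give $q\le1/4$ and $r\le\Delta\le1/8$.

*The construction.* An outcome consists of a type (ordinary, mild or severe) and a vector $x\in\{0,1\}^M$. Under both $P_0$ and a reference distribution $\bar Q$, the vector is uniform and independent of the type. The following table gives the type probabilities and defines functions $g_1,\dots,g_M$.

| | ordinary | mild | severe |
|---|---|---|---|
| probability under $P_0$ | $1-q$ | $0$ | $q$ |
| probability under $\bar Q$ | $1-r-r/w$ | $r$ | $r/w$ |
| $g_j$ when $x_j=1$ | $1$ | $1/2$ | $e^{-b}$ |
| $g_j$ when $x_j=0$ | $1$ | $3/2$ | $2-e^{-b}$ |

Given the type, $g_j$ has mean $1$. Thus $Q_j=g_j\bar Q$ is a distribution with the same type probabilities as $\bar Q$.

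Let $Q_0$ equal $e^{-\Delta}\bar Q$ on these outcomes, and put its remaining mass on one additional point. That point has probability zero under $P_0,Q_1,\dots,Q_M$, so we may discard it. All losses are finite elsewhere. The prior gives mass $1/2$ to $Q_0$ and mass $1/(2M)$ to every other $Q_j$. Note that $\log(2M)\le10m$.

*Part 1.* Under $P_0$, the excess loss of $Q_j$ over $Q_0$ is $L=-\Delta-\log g_j$. It satisfies $-1\le L\le b$. Since $b\ge4$,
$$\mathbf E[L]\ge\frac q2(b-1)-\frac{qb}8\ge\frac{qb}4.\tag{11}$$
Moreover,
$$\mathbf E[e^{-L/b}]\le e^{q/8}\left(1-q+\frac q2\big(e^{-1}+2^{1/4}\big)\right)\le e^{q/8}(1-q/5)\le1.$$
By Jensen's inequality, the central condition holds for every $\eta\le1/b$.

Also $\mathbf E[L^2]\le\Delta^2+qb^2\le1.01\,qb^2$. For $\eta=1/(12b)$, the exponential factor in (2) is at most $e$. The left-hand side of the second requirement in (2) is therefore at most $1.01\,e\,qb/12\le qb/4$. By (11), this proves Part 1.

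*Part 2.* Let the data come from $Q_j$. The model is well specified, so $\mathbf E[e^{-L}]\le1$ for every excess loss $L$. The central condition thus holds for all $\eta\le1$.

The excess loss of $Q_0$ is $\Delta+\log g_j$. That of $Q_l$, for $l\notin\{0,j\}$, is $\log g_j-\log g_l$. We have $\mathbf E[\log g_j]=\mathrm{KL}(Q_j\|\bar Q)\ge0$, and $x_l$ is uniform given the type. Hence
$$\mathcal E(Q_0)\ge\Delta,\qquad\mathcal E(Q_l)\ge\frac r2\log\frac43\ge\frac r7.\tag{12}$$

Each of these excess losses is at most $1.1$ in absolute value on mild outcomes, and at most $2b$ on severe ones. Let $\eta=1/60$. The contribution of these two types to $\mathbf E[L^2e^{(\eta|L|)^\theta}]$ is at most
$$1.21\,e\,r+4b^2e^{b^\theta}\frac rw\le8r.$$
Ordinary outcomes contribute nothing for $Q_l$, and at most $e\Delta^2\le\Delta$ for $Q_0$. By (12) and $r\le\Delta$, the totals are at most $56\,\mathcal E(Q_l)$ and $9\,\mathcal E(Q_0)$. This proves Part 2.

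*Part 3.* Let $S$ be the number of severe outcomes in the sample, and put
$$G=\frac1M\sum_{j=1}^M\prod_{i=1}^ng_j(Z_i).$$
Since $r+r/w\le q$, every sample in the support of $P_0^n$ satisfies
$$\frac1M\sum_{j=1}^M\frac{Q_j^n}{P_0^n}\ge(2w)^{-S}G.\tag{13}$$

Under $P_0^n$ we have $\mathbf E[S]=m$, so $S\le8m$ with probability at least $7/8$. Given the types, the $M$ products in $G$ are independent. Each has mean $1$ and second moment at most $2^S$. When $S\le8m$, Chebyshev's inequality bounds the conditional probability of $G<1/2$ by $4\cdot2^{8m}/M=1/8$. The event $A=\{S\le8m,\ G\ge1/2\}$ therefore has probability at least $3/4$.

If $\mathbf E_{P_0^n}[1-\hat\Pi(\{Q_0\})]\ge1/4$, then (11) gives (5).

Otherwise, by Markov's inequality, the event $D=\{\hat\Pi(\{Q_0\})\ge1/2\}$ has probability at least $1/2$ under $P_0^n$. Then $P_0^n(A\cap D)\ge1/4$. Independent randomization does not change the likelihood ratio in (13), so
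$$\frac1M\sum_{j=1}^MQ_j^n(D)\ge\frac18(2w)^{-8m}\ge e^{-22m(\log b+b^\theta)},$$
where the last step uses $b\ge4$. On $D$, the excess risk under $Q_j$ is at least $\Delta/2=mb/(16n)$ by (12). This gives (6). $\blacksquare$

## Appendix C. Proofs for Section 5

The case $\theta>0$ needs a sharper form of Lemma 12. Its proof uses a standard truncation argument.

**Lemma 13.** *Let $0<\theta\le1$ and $P\in\mathcal C_\theta(\eta)$. Let $\hat g$ be the winner of a $(k,s)$-tournament among $N$ fixed entries, where $k\ge2\log N$. There is a random variable $W\ge0$, with $\Pr(W\ge t)\le e^{-t}$ for all $t>0$, such that every entry $f$ satisfies*
$$\mathcal E(\hat g)\le4\mathcal E(f)+\frac{C_\theta\,k+256\,s^{1-\theta}W}{\eta ks}.$$

**Proof.** Rescale the loss so that $\eta=1$. Consider a pair with $\mathcal E(g)\ge2\mathcal E(h)$ and $y:=s\mathcal E(g)\ge1$. If $g$ wins a block against $h$, then $\sum_{i\le s}(V_i-\mathbf E[V])\ge y/4$ for $V=L_h$ or for $V=-L_g$.

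For either choice of $V$, condition (2) gives $\mathbf E[V^2e^{|V|^\theta}]\le y/s$. In particular,
$$\Pr\Big(\max_{i\le s}V_i>y\Big)\le e^{-y^\theta}.$$
Put $\tilde V=\min(V,y)$ and $\lambda=y^{\theta-1}/4\le1/4$, so that $\lambda\tilde V_+\le|V|^\theta$. The inequality $e^x\le1+x+x^2e^{x_+}/2$ gives
$$\mathbf E[e^{\lambda\tilde V}]\le\exp\left(\lambda\mathbf E[V]+\frac{\lambda^2y}{2s}\right).$$
By Markov's inequality, the probability that $\sum_{i\le s}(\tilde V_i-\mathbf E[V])\ge y/4$ is at most $e^{-\lambda y/4+\lambda^2y/2}\le e^{-y^\theta/32}$. Altogether, $g$ wins the block with probability at most $4e^{-y^\theta/32}$.

Let $Y$ be the largest value of $s\mathcal E(g)$ over pairs of entries for which $g$ beats $h$ and $\mathcal E(g)\ge2\mathcal E(h)$. Set $Y=0$ if there is no such pair. For $y\ge y_0:=384^{1/\theta}$, inequality (8) and a union bound give
$$\Pr(Y\ge y)\le N^24^ke^{-ky^\theta/64}\le e^{-ky^\theta/128}.$$
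Thus $W=kY^\theta\mathbf 1_{\{Y\ge y_0\}}/128$ has the required tail. By (3) we have $Y\le s$, and so
$$kY\le ky_0+128\,s^{1-\theta}W.$$

Whenever $g$ beats $h$, we have $\mathcal E(g)\le\max\{2\mathcal E(h),Y/s\}$. The two-step property of the winner gives $\mathcal E(\hat g)\le4\mathcal E(f)+2Y/s$, which proves the lemma. $\blacksquare$

**Proof of the upper bounds in Theorem 10.** We may assume $K<\infty$. List the predictors of positive prior mass in order of decreasing mass, repeating the last one if the list is finite. Then $f^*=f_\tau$ for some $\tau\le e^K$.

Run the estimator of Section 3.2 on this list and put $X=n\eta\mathcal E(\hat f)$. We verify (7). By (3) we have $X\le n$, so $\alpha=n$ is always attainable. It therefore suffices to treat $n$ above a threshold that depends only on $\theta$.

*The case $\theta=0$.* Take $p=\lceil\sqrt{n/\log n}\,\rceil$. Proposition 5 gives $\|X\|_p\le v:=C_0(K+p)$ for a universal $C_0\ge1$. Let $\alpha=2eC_0p$.

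If $K\ge n/\alpha$, then (7) follows from $X\le n$. Otherwise $K\le p\log n$, and so $v\le n^{2/3}$ for large $n$. Consider the concave function $x\mapsto p\log(x/v)-x/\alpha$. For large $n$ it is nonnegative at $x=ev$, because
$$\frac{ev}\alpha=\frac{K+p}{2p}\le\frac{1+\log n}2\le p.$$
It is nonnegative at $x=n$, because
$$p\log(n/v)\ge\frac{p\log n}3\ge\frac n{3p}\ge\frac n\alpha.$$
It is therefore nonnegative on $[ev,n]$, and $e^{X/\alpha}\le e^{ev/\alpha}+(X/v)^p$. Taking expectations,
$$\mathbf E[e^{X/\alpha}]\le e^{(K+1)/2}+1\le e^{K+1}.$$

*The case $0<\theta\le1$.* Let $p$ satisfy $\log_2n\le e^{2p}$, so that the selection is made by a tournament. Define $j^*$ as in the proof of Proposition 5. If $j^*>J$, then $X\le n\le16(K+p)$.

Otherwise, apply Lemma 13 to the tournament that produces $\hat f_{j^*}$. Apply it again, conditionally on the first half of the sample, to the final tournament. We have $n/(k_js_j)\le8$ by (9), as well as $s_j\le n/p$ and $k_1\le k_{j^*}\le5(K+p)$. In both cases, then,
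$$X\le C_\theta(K+p)+C(n/p)^{1-\theta}(W_1+W_2),$$
where $W_i\ge0$ and $\Pr(W_i\ge t)\le e^{-t}$.

We have $\mathbf E[e^{W_i/2}]\le2$, so $\mathbf E[e^{(W_1+W_2)/4}]\le2$ by the Cauchy–Schwarz inequality. Let $\alpha$ be a sufficiently large multiple, depending only on $\theta$, of $\max\{p,(n/p)^{1-\theta}\}$. Then
$$\mathbf E[e^{X/\alpha}]\le2e^{(K+1)/4}\le e^{K+1}.$$
For $\theta<1$ choose $p=\lceil n^{(1-\theta)/(2-\theta)}\rceil$, and for $\theta=1$ choose $p=\lceil\log\log n\rceil$. Both choices satisfy $\log_2n\le e^{2p}$ for large $n$, and they give the stated bounds. $\blacksquare$
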